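\documentclass{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newdefinition{definition}{Definition}
\newdefinition{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\nato}{\mathbb{N}_0}
\newcommand{\Rmax}{\R_{\max}}
\newcommand{\graph}{\mathcal{G}}
\newcommand{\Id}{E_{\otimes}}
\newcommand{\wa}{\mathsf{a}}
\newcommand{\wb}{\mathsf{b}}
\newcommand{\half}{\lfloor n/2\rfloor}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mcm}{mcm}

\begin{document}

\begin{frontmatter}

\title{The proportional-inverse-constant\\ non-positive circuit weight problem:\\ a short proof of the closed formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

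\begin{abstract}
Given $n\times n$ matrices $P$, $I$, $C$ over $\R\cup\{-\infty\}$, assign the weight $\max(P_{ij}+\lambda,I_{ij}-\lambda,C_{ij})$ to the arc from node $j$ to node $i$ of a directed graph. Zorzenon, Komenda and Raisch found a max-plus formula, computable in $\mathcal{O}(n^4)$ operations, for the set of real $\lambda$ for which no circuit has positive weight. We give a short, self-contained proof of their theorem, for the same algorithm and with no additional assumption. The proof rests on one lemma, obtained by cutting a binary string into as few pieces as possible, each piece being a letter or a balanced string whose end letters differ. It also shows that $\mathcal{O}((1+\nu)n^3)$ operations suffice when $P$ or $I$ has at most $\nu$ rows containing a finite element.
\end{abstract}

\begin{keyword}
Parametric graphs \sep Non-positive circuit weight \sep Max-plus algebra \sep Balanced strings
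\end{keyword}

\end{frontmatter}

\section{Introduction}

A system of difference constraints is solvable exactly when an associated weighted directed graph has no circuit of positive weight. If the weights depend on a real parameter $\lambda$, one wants to know for which values of $\lambda$ this happens. This is the \emph{Non-positive Circuit weight Problem} (NCP).

When every weight is affine in $\lambda$ with slope $1$, the answer is given by the maximum circuit mean, which Karp's algorithm computes~\cite{karp}. Slopes in $\{0,1\}$ were treated by Karp and Orlin~\cite{karporlin} and by Young, Tarjan and Orlin~\cite{young}, and slopes in $\{-1,0,1\}$ by Levner and Kats~\cite{levner}. More recently, Nishida~\cite{nishida} gave an algorithm that traces the extremal circuit mean as a function of $\lambda$, for integer weights and slopes.

Zorzenon, Komenda and Raisch~\cite{zkr} studied the \emph{Proportional-Inverse-Constant} case (PIC-NCP), where arc $(j,i)$ has weight $\max(P_{ij}+\lambda,I_{ij}-\lambda,C_{ij})$. Their main theorem expresses the solution set through two maximum circuit means, after $\half$ steps of a matrix recursion, where $n$ is the number of nodes. The result has been applied to periodic trajectories of P-time event graphs~\cite{periodic} and to switched max-plus systems~\cite{switched}. Both papers rely on~\cite{zkr} for its proof, and we know of no other proof.

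The argument in~\cite{zkr} is a chain of eight statements.\footnote{Lemmas 2, 4, 6, 7, Theorems 3, 5, 8 and Corollary 1. All numbers refer to the arXiv version of~\cite{zkr}.} It analyzes balanced strings by following their prefix counts, decomposes unbalanced strings by a separate induction, and eliminates $C$ through identities for the Kleene star. Multi--precedence graphs and matrices with elements equal to $+\infty$ are used to pass between languages and circuits.

Here we prove the same theorem from one lemma. We cut a binary string into the fewest possible pieces, each a single letter or a balanced string whose end letters differ. Minimality forces all the single letters to be equal. By the pigeonhole principle, it also forbids three balanced pieces in a row, which accounts for the square in the recursion. This one choice treats balanced and unbalanced strings together and needs no prefix counts. The theorem then follows by bounding the weight of an elementary circuit by a trace, and $C$ is removed by an immediate inequality.

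The algorithm and the theorem belong to~\cite{zkr}. From that paper we also take the idea of reading matrix products as strings, the class of balanced strings with different end letters, and the use of a cyclic shift in the last step. Our contribution is the minimal factorization argument and the direct proof built on it. No result of~\cite{zkr} is used.

Section~\ref{se:prelim} fixes the terminology, and Section~\ref{se:problem} states the algorithm and the theorem. The proof is in Section~\ref{se:proof}, and Section~\ref{se:conclusions} concludes.

Notation: we write $\nat=\{1,2,\ldots\}$, $\nato=\nat\cup\{0\}$ and $\Rmax=\R\cup\{-\infty\}$. All matrices belong to $\Rmax^{n\times n}$.

\section{Preliminaries}\label{se:prelim}

The material of this section is standard; see~\cite{baccelli,butkovic} for the max-plus background.

\subsection{Max-plus algebra}

Sums, products and traces of matrices are defined by
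\[
(X\oplus Y)_{ij}=\max(X_{ij},Y_{ij}),\quad (XY)_{ij}=\max_h\,(X_{ih}+Y_{hj}),\quad \tr(X)=\max_i X_{ii}.
\]
The identity $\Id=X^0$ has $0$ on the diagonal and $-\infty$ elsewhere. The elementwise order $\preceq$ is preserved by sums, products and traces. Moreover $\tr(XY)=\tr(YX)$, since both sides equal $\max_{i,h}(X_{ih}+Y_{hi})$. For $\lambda\in\R$, the matrices $\lambda X$ and $\lambda^{-1}X$ have elements $X_{ij}+\lambda$ and $X_{ij}-\lambda$, respectively. Scalars can be moved freely through a matrix product.

\subsection{Formal languages}

We consider finite strings, possibly empty, over the alphabet $\{\wa,\wb\}$. The numbers of occurrences of the two letters in $s$ are $|s|_\wa$ and $|s|_\wb$, and $s$ is \emph{balanced} if they are equal. Given matrices $A$ and $B$, let $\mu(s)$ be the product obtained from $s$ by writing $A$ for $\wa$ and $B$ for $\wb$. The empty string is mapped to $\Id$.

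\begin{definition}[Bracket]
A \emph{bracket} is a non-empty balanced string whose first and last letters differ, i.e., a string $\wa v\wb$ or $\wb v\wa$ with $v$ balanced.
\end{definition}

Brackets are the non-empty $x*y$--balanced strings of~\cite{zkr}.

\subsection{Precedence graphs}

The \emph{precedence graph} $\graph(X)$ has nodes $1,\ldots,n$, and an arc of weight $X_{ij}$ from $j$ to $i$ whenever $X_{ij}\neq-\infty$. Paths may repeat nodes, and the weight $|\rho|_W$ of a path $\rho$ is the ordinary sum of the weights of its arcs. Thus $(X^k)_{ij}$ is the largest weight of a path with $k$ arcs from $j$ to $i$, or $-\infty$ if there is none.

A \emph{circuit} is a closed path with at least one arc. It is \emph{elementary} if its arcs end in distinct nodes, in which case it has at most $n$ arcs. The \emph{maximum circuit mean} $\mcm(X)$ is the largest ratio of weight to number of arcs among the elementary circuits, or $-\infty$ if there are no circuits.

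Let $\Gamma$ be the set of precedence graphs with no circuit of positive weight. We use the Kleene star $X^*=\bigoplus_{k\in\nato}X^k$ only when $\graph(X)\in\Gamma$.

\begin{proposition}\label{pr:basic}
Let $X\in\Rmax^{n\times n}$ and $\lambda\in\R$.
\begin{enumerate}
\item[\textup{(i)}] $\graph(X)\in\Gamma$ iff no elementary circuit has positive weight, iff $\tr(X^k)\leq 0$ for all $k\in\nat$.
\item[\textup{(ii)}] If $\graph(X)\in\Gamma$, then $X^*\in\Rmax^{n\times n}$, $\tr(X^*)=0$ and $X^*X^*=X^*$.
\item[\textup{(iii)}] $\graph(\lambda X)\in\Gamma$ iff $\lambda\leq-\mcm(X)$, and $\graph(\lambda^{-1}X)\in\Gamma$ iff $\lambda\geq\mcm(X)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Every circuit splits into elementary ones, and $\tr(X^k)$ is the largest weight of a circuit with $k$ arcs; this gives (i). If $\graph(X)\in\Gamma$, deleting circuits from a path does not lower its weight, so $X^*=\bigoplus_{k<n}X^k$. The two equalities in (ii) follow from (i) and from $X^pX^q=X^{p+q}$. For (iii), adding $\pm\lambda$ to every weight adds $\pm\lambda$ to every circuit mean.
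\end{proof}

\section{Problem formulation}\label{se:problem}

For arbitrary $P,I,C\in\Rmax^{n\times n}$, the PIC-NCP asks for the set
\[
\Lambda(P,I,C)=\{\lambda\in\R \mid \graph(\lambda P\oplus\lambda^{-1}I\oplus C)\in\Gamma\}.
\]
Algorithm~\ref{al:main} is the algorithm of~\cite{zkr}. In its last line the endpoints may be infinite, and the interval is empty if the left endpoint exceeds the right one.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Solution of the PIC-NCP (from~\cite{zkr})}\label{al:main}
\KwIn{$P,I,C\in\Rmax^{n\times n}$}
\lIf{$\graph(C)\notin\Gamma$}{\Return $\emptyset$}
$\tilde P\leftarrow C^*PC^*$,\quad $\tilde I\leftarrow C^*IC^*$,\quad $S\leftarrow\Id$\;
\For{$k=1$ \KwTo $\half$}{
  $S\leftarrow \tilde PS^2\tilde I\oplus\tilde IS^2\tilde P\oplus\Id$\;
}
\lIf{$\graph(S)\notin\Gamma$}{\Return $\emptyset$}
\Return $[\mcm(\tilde IS^*),\,-\mcm(\tilde PS^*)]\cap\R$\;
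\end{algorithm}

\begin{theorem}[Theorem 1 in~\cite{zkr}]\label{th:main}
For all $P,I,C\in\Rmax^{n\times n}$, Algorithm~\ref{al:main} returns $\Lambda(P,I,C)$.
\end{theorem}

A matrix product takes $\mathcal{O}(n^3)$ operations. The same bound holds for a test of membership in $\Gamma$ and a Kleene star (Floyd--Warshall~\cite{cormen}), and for a maximum circuit mean~\cite{karp}. Hence, as observed in~\cite{zkr}, the algorithm takes $\mathcal{O}(n^4)$ operations and stores $\mathcal{O}(n^2)$ numbers.

\section{Correctness of the algorithm}\label{se:proof}

We first bound an arbitrary product of two matrices in terms of the recursion in the algorithm. We then apply the bound to the product read along a circuit.

\subsection{A lemma on formal languages}

Given $A,B\in\Rmax^{n\times n}$, define
\begin{equation}\label{eq:rec}
S_0=\Id,\qquad S_k=AS_{k-1}^2B\oplus BS_{k-1}^2A\oplus\Id\quad(k\in\nat).
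\end{equation}

\begin{lemma}\label{le:main}
Let $k\in\nato$, and let $s$ be a string with $|s|_\wb\leq k$ and $r:=|s|_\wa-|s|_\wb\geq0$. Then
\[
\mu(s)\preceq S_k^2\,(AS_k^2)^r.
\]
\end{lemma}
\begin{proof}
Write $s=s_1\cdots s_m$, where each factor is a single letter or a bracket and $m\geq 0$ is as small as possible. Then no string $s_p\cdots s_q$ with $p<q$ is a bracket. This has two consequences.
\begin{enumerate}
\item[(a)] \emph{All single-letter factors are equal.} Otherwise two different ones, $s_p$ and $s_q$, would have only brackets (or nothing) between them, and $s_p\cdots s_q$ would be a bracket.
\item[(b)] \emph{No three consecutive factors are brackets.} Otherwise two of the three, $s_p$ and $s_q$ with $p<q$, would begin with the same letter. As $s_q$ ends with the other letter, $s_p\cdots s_q$ would be a bracket.
\end{enumerate}
Since brackets are balanced, (a) shows that the single-letter factors are $r$ copies of $\wa$. By (b),
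\[
s=t_0\,\wa\,t_1\cdots\wa\,t_r,
\]
where each $t_j$ consists of at most two brackets. As $\Id\preceq S_k$, it suffices to show that $\mu(u)\preceq S_k$ for each of these brackets $u$.

We argue by induction on $k$. For $k=0$ there are no brackets, because $s$ contains no $\wb$. For $k\geq1$, write $u=\wa v\wb$ or $u=\wb v\wa$, where $v$ is balanced and $|v|_\wb\leq k-1$. The lemma for $k-1$ gives $\mu(v)\preceq S_{k-1}^2$, so $\mu(u)\preceq S_k$ by~\eqref{eq:rec}.
\end{proof}

\begin{example}
The factorization $(\wa\wb)(\wb\wa)(\wa\wb)\,\wa\,\wa\,(\wb\wa)\,\wb$ is not minimal. Its first three factors merge as in (b), and its last three merge as in (a). The result is $(\wa\wb\wb\wa\wa\wb)\,\wa\,(\wa\wb\wa\wb)$.
\end{example}

\subsection{From strings to graphs}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix $\lambda\in\R$ and let $M=\lambda P\oplus\lambda^{-1}I\oplus C$. If $\graph(C)\notin\Gamma$, then $\graph(M)\notin\Gamma$ because $C\preceq M$, so the output $\emptyset$ is correct. Suppose that $\graph(C)\in\Gamma$, and set
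\[
A=\lambda\tilde P=C^*(\lambda P)C^*,\qquad B=\lambda^{-1}\tilde I=C^*(\lambda^{-1}I)C^*.
\]
The scalars $\lambda$ and $\lambda^{-1}$ cancel in~\eqref{eq:rec}, so the matrix $S$ computed by the algorithm is $S_{\half}$. By Proposition~\ref{pr:basic}(iii), $\lambda$ belongs to the output iff
\begin{equation}\label{eq:cond}
\graph(S)\in\Gamma,\qquad \graph(AS^*)\in\Gamma,\qquad \graph(BS^*)\in\Gamma.
\end{equation}
We show that $\graph(M)\in\Gamma$ iff~\eqref{eq:cond} holds.

``$\Rightarrow$'': consider the set of matrices $X\preceq M^*$. It contains $\Id$, $\lambda P$, $\lambda^{-1}I$ and $C$, and it is closed under sums and products because $M^*M^*=M^*$. Each of its members satisfies $\tr(X^k)\leq\tr(M^*)=0$ for all $k$, so $\graph(X)\in\Gamma$ and $X^*\preceq M^*$. The set therefore contains $A$, $B$, $S$, $AS^*$ and $BS^*$, and~\eqref{eq:cond} follows.

``$\Leftarrow$'': let $\rho$ be an elementary circuit of $\graph(M)$, with $\ell\leq n$ arcs. Choose $X_j\in\{\lambda P,\lambda^{-1}I,C\}$ attaining the weight of its $j$-th arc. Then
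\[
|\rho|_W\leq\tr(X_\ell\cdots X_1).
\]
If every $X_j$ is $C$, this trace is non-positive. Otherwise, group each run of factors $C$ with an adjacent factor $\lambda P$ or $\lambda^{-1}I$. Since
\[
C^p(\lambda P)C^q\preceq A\quad\text{and}\quad C^p(\lambda^{-1}I)C^q\preceq B\qquad(p,q\in\nato),
\]
we get $X_\ell\cdots X_1\preceq\mu(s)$, where $s$ has one $\wa$ for each factor $\lambda P$ and one $\wb$ for each factor $\lambda^{-1}I$.

Both~\eqref{eq:rec} and~\eqref{eq:cond} are symmetric in $A$ and $B$, so we may assume that $r=|s|_\wa-|s|_\wb\geq0$. Then $|s|_\wb\leq\half$. Lemma~\ref{le:main} and $S^2\preceq S^*$ give
\[
|\rho|_W\leq\tr\big(S^*(AS^*)^r\big)=\tr\big((AS^*)^rS^*\big).
\]
For $r=0$ the right-hand side is $\tr(S^*)=0$. For $r\geq1$ it equals $\tr((AS^*)^r)$, because $S^*S^*=S^*$, and this is non-positive by~\eqref{eq:cond}. Hence $\graph(M)\in\Gamma$ by Proposition~\ref{pr:basic}(i).
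\end{proof}

The number of iterations entered the proof only as an upper bound on the count of the less frequent letter of $s$. This allows the loop to be shortened for some inputs.

\begin{corollary}\label{co:rows}
Suppose that $P$ or $I$ has at most $\nu\in\nato$ rows containing a finite element. Then Algorithm~\ref{al:main} still returns $\Lambda(P,I,C)$ if its loop is run only $\min(\nu,\half)$ times. It then takes $\mathcal{O}((1+\nu)n^3)$ operations.
\end{corollary}
\begin{proof}
An arc ending in node $i$ takes its weight from a finite element of row $i$, and the arcs of $\rho$ end in distinct nodes. Therefore $\min(|s|_\wa,|s|_\wb)\leq\min(\nu,\half)$, and the proof above applies with $S=S_{\min(\nu,\half)}$.
\end{proof}

For $\nu=0$ this recovers the cubic bound noted in~\cite{zkr} for the case in which $P$ or $I$ has no finite element.

\section{Conclusions}\label{se:conclusions}

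The closed formula for the PIC-NCP follows from a minimal factorization of the string read along a circuit. Opposite single letters merge into a bracket, so a circuit only has to be compared with $S$ and with one of $\tilde PS^*$ and $\tilde IS^*$. Among three consecutive brackets two begin with the same letter, so the square of $S$ is enough in the recursion.

The argument uses the fact that one factor $\lambda$ cancels exactly one factor $\lambda^{-1}$. It does not address the question, raised in~\cite{zkr}, of a strongly polynomial algorithm for weights involving arbitrary integer powers of $\lambda$.

\end{document}
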